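# The mass of the selection set of a conditional empirical measure

Claude

*Autonomous unpublished manuscript*

**Abstract:** A deterministic symmetric rule keeps $k$ of $n$ i.i.d. observations with an atomless law $P$. If the kept observations are conditionally i.i.d. given the discarded ones, then their conditional law is $P$ conditioned on a random set $\mathbf A$. We ask whether this property alone forces $P(\mathbf A)$ to behave as it does when the $k$ largest observations are kept. Three thresholds appear. The mass $P(\mathbf A)$ is Beta$(k+1,n-k)$ for all such rules if and only if $k>n/2$. When $k\to\infty$ and $k/n\to0$, it is equivalent in probability to $k/n$ for all such rules if $k\gg\sqrt{n\log n}$, but not if $k=O(\sqrt n)$. In the same regime, it is at least $(1-o_{\mathbb P}(1))k/n$ for all such rules if and only if $k\gg\log n$. This last bound extends, as a bound on densities, to conditionally i.i.d. subsamples with an arbitrary conditioning variable.

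## 1 Introduction and results

Let $P$ be a probability measure without atoms on a standard Borel space $(\mathfrak X,\mathcal X)$. Let $X_1,X_2,\dots$ be i.i.d. with law $P$, and write $T_r:=\{X_1,\dots,X_r\}$. Throughout, $1\le k<n$ and $m:=n-k$. Tail estimators and nearest neighbor estimators use only a $k$-element subset $\mathbf S$ of $T_n$, through the measure

$$\mathbb P_n^{(n)}:=\frac1k\sum_{x\in\mathbf S}\delta_x .$$

The observations that fall in a deterministic set form an i.i.d. sample of binomial size, a fact that underlies the theory of local empirical processes [9]. Conditional independence survives when the boundary of the set is an order statistic (see, e.g., [16]). Bobbia, Dombry and Varron [4] isolated this property under the name *conditional empirical measure* (CEM) assumption. They derived Glivenko-Cantelli, Donsker and bootstrap theorems from it, and verified it for thresholds based on ranks.

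Their theorems center $\mathbb P_n^{(n)}$ at a random probability measure. In their applications, this measure comes from conditioning $P$ on a set whose mass is Beta$(k+1,n-k)$, hence close to $k/n$. That fact is used to control the bias, and it is obtained from order statistics. In this article we ask how much of it already follows from the CEM assumption.

Earlier work goes in the opposite direction, from the structure of a rule to its distribution. Conditional independence or a Beta law is known for statistically equivalent blocks [12, 18], Poisson hulls [17], sequentially shrunk subgroups [8] and fully supported convex programs [7]. The most general Beta law that we know is due to Calafiore [5, Corollary 4.5]; see also [6]. It concerns rules that are defined at all sample sizes, are compatible with the deletion of observations, and always have the same number of boundary points.

We assume no such structure. Our rules are given for one sample size, and are conditionally i.i.d. under one law. We show that compatibility with all other sample sizes is automatic exactly when $k>n/2$. We also show that the mass stays close to $k/n$ far below this range, and we construct rules for which it does not.

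### 1.1 The probabilistic model

We use two forms of the assumption. The first is that of [4], applied to a subsample.

**CEM subsample.** A random $k$-subset $\mathbf S$ of $T_n$, possibly depending on extra randomness, is a *CEM subsample* if there are a random variable $\mathbf U$ and a Markov kernel $(\mathbf P_u)$ with the following property. Given $\mathbf U=u$, the measure $\mathbb P_n^{(n)}$ is distributed as the empirical measure of $k$ independent draws from $\mathbf P_u$.

**CEM rule.** A *rule* is a measurable map $S$ that assigns to each $n$-element set $T\subset\mathfrak X$ a $k$-subset $S(T)$. It is a *CEM rule* if $S(T_n)$ is a CEM subsample with conditioning variable $\mathbf Z:=T_n\setminus S(T_n)$.

Thus a CEM rule lets the statistician inspect all the discarded data and still treat the kept data as an i.i.d. sample. Random tie-breaking as in [4] fits this setting once an independent uniform mark is attached to each observation.

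**Lemma 1.1** *A rule $S$ is a CEM rule if and only if there is a jointly measurable family of sets $A(z)\subset\mathfrak X$, indexed by the $m$-element sets $z$, such that*

$$S(z\cup y)=y\iff y\subset A(z)\tag{1}$$

*for $P^m\otimes P^k$-almost all $(z,y)$. In that case $\mathbf P_{\mathbf Z}=P(\,\cdot\mid A(\mathbf Z))$ almost surely.*

We call $\mathbf A:=A(\mathbf Z)$ the *selection set*, and we write

$$M_n:=\frac nk\,P(\mathbf A).$$

**Example:** Keep the $k$ observations with the largest values of a continuously distributed score $s$. Then $A(z)=\{x: s(x)>\max_z s\}$ and $P(\mathbf A)$ is Beta$(k+1,n-k)$. Hence $M_n\to1$ in probability when $k\to\infty$. Both examples of [4] are of this kind.

In asymptotic statements $k=k_n$, and the rules used for different values of $n$ need not be related.

### 1.2 How small the selection set can be

Our first result holds for an arbitrary conditioning variable. Write

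$$I(\theta):=\theta-1-\log\theta,\qquad \Delta_n:=\sup_{B\in\mathcal X}\Big(\mathbf P_{\mathbf U}(B)-\frac nkP(B)\Big).$$

For a CEM rule, $\Delta_n=(1-M_n)_+$.

**Theorem 1 (a density bound)** *Let $k\ge2$. For every CEM subsample, $\mathbf P_{\mathbf U}$ almost surely has a density $f_{\mathbf U}$ with respect to $P$. For $0<\theta\le1$,*

$$\mathbb E\Big[\mathbf P_{\mathbf U}\Big(f_{\mathbf U}\ge\frac n{\theta k}\Big)\Big]\le\frac n{\theta k}\,e^{-kI(\theta)}.\tag{2}$$

*Moreover $\mathbb E\Delta_n\le4\sqrt{(\log n)/k}$.*

For CEM rules we determine the best asymptotic constant.

**Theorem 2 (the threshold $\log n$)** *Assume that $k\to\infty$, $k/n\to0$ and $(\log n)/k\to\ell\in[0,\infty]$. Let $0<\theta<1$.*

*(a) If $\theta<1/e$ or $I(\theta)>\ell$, then $\mathbb P(M_n\le\theta)\to0$ for every sequence of CEM rules.*

*(b) If $\theta>1/e$ and $I(\theta)<\ell$, then $\mathbb P(M_n=\theta)\to1$ for some sequence of CEM rules.*

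**Remark 1:** Let $k\to\infty$ and $k/n\to0$. Theorem 1, and Theorem 2 applied along a subsequence, show that $\Delta_n\to0$ in probability for all CEM subsamples if and only if $k/\log n\to\infty$. The same equivalence holds for CEM rules.

**Remark 2:** The equation $I(\theta)=\ell$ is the one found in Erdős-Rényi laws [11]. It describes the shortest interval containing $k$ uniform observations. The floor at $1/e$ has a different origin: the discarded points must determine $\mathbf A$.

### 1.3 How large the selection set can be

General CEM subsamples obey no matching bound in the other direction. Angel, Holroyd and Soo [1] construct deterministic symmetric thinnings whose output is again i.i.d. with law $P$. Conditioning on the discarded observations changes the answer.

**Theorem 3 (the threshold $\sqrt n$, up to a logarithm)**

*(a) Every CEM rule satisfies, for each integer $1\le j\le1+k^2/(2n)$,*

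$$\mathbb E M_n^j\le\frac{4n}k\Big(1+\frac jk\Big)^j.\tag{3}$$

*If $k^2/(n\log n)\to\infty$, then for every sequence of CEM rules*

$$M_n-1=O_{\mathbb P}\Big(\sqrt{\frac{\log n}k}+\frac{n\log n}{k^2}\Big)=o_{\mathbb P}(1).\tag{4}$$

*(b) Let $k\to\infty$ and $\theta>1$. If $k^2/n\to0$, then $\mathbb P(M_n=\theta)\to1$ for some sequence of CEM rules. If $k^2=O(n)$, then $\liminf\mathbb P(M_n=\theta)>0$ for some sequence of CEM rules.*

**Remark 3:** Theorem 3 identifies the critical exponent $1/2$. We do not know whether $M_n\to1$ for all CEM rules when $k/\sqrt n\to\infty$ and $k=O(\sqrt{n\log n})$.

### 1.4 A rigidity theorem

Given a family $A$, call $z$ a *basis* of a finite set $T$ if

$$z\subset T,\qquad |z|=m,\qquad T\setminus z\subset A(z).$$

The term is borrowed from the theory of violator spaces [13]. Let $N(T)$ be the number of bases of $T$. By (1), a CEM rule has $N(T_n)=1$ almost surely.

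**Theorem 4 (the threshold $n/2$)**

*(a) If $k>n/2$, then every CEM rule satisfies $N(T_r)=1$ almost surely for every $r\ge m$, and $P(\mathbf A)$ is Beta$(k+1,n-k)$.*

*(b) If $k\le n/2$, then both conclusions fail for some CEM rule. This rule has $P(\mathbf A)\le2m/(2m+1)$, and $\mathbb P(N(T_r)=0)>0$ for every $r>2m$.*

In case (a), discarding the basis defines a CEM rule at every sample size $r>m$, and deleting kept points does not change the discarded set. So, up to null sets, the projective structure assumed in [5] follows from conditional independence at a single sample size.

## 2 Some statistical applications

### 2.1 Replacing the mass of the selection set by $k/n$

The peaks over threshold method estimates $P(f\mathbf 1_{\mathbf A})$ by $(k/n)\mathbb P_n^{(n)}(f)$. Let $\mathcal F$ be a pointwise measurable class of functions bounded by $1$. Assume that it contains the constant $1$ and has a finite uniform entropy integral. The rescaled error is

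$$D_n:=\sup_{f\in\mathcal F}\Big|\mathbb P_n^{(n)}(f)-\frac nkP(f\mathbf 1_{\mathbf A})\Big|.$$

**Proposition 2.1** *Let $k\to\infty$. Every sequence of CEM rules satisfies $D_n=|M_n-1|+O_{\mathbb P}(k^{-1/2})$. Hence $D_n\to0$ in probability for all of them if $k^2/(n\log n)\to\infty$, and not for all of them if $k^2=O(n)$.*

### 2.2 Data-driven neighborhoods

Suppose that $P$ has a density bounded by $K$ on $\mathbb R^d$, and let $v_d$ be the volume of the unit ball. Take any CEM subsample and fix $\alpha\in(0,1)$. By the definition of $\Delta_n$, every ball of $\mathbf P_{\mathbf U}$-measure at least $\alpha$ has a radius $\rho$ satisfying

$$Kv_d\,\rho^d\ge(\alpha-\Delta_n)\,k/n.$$

If $\log n\ll k\ll n$, then $\Delta_n\to0$ in probability by Theorem 1. The $k$ nearest neighbors of a point where the density is continuous and equal to $K$ attain this bound asymptotically. In this range no data-driven choice of center or shape that preserves the CEM assumption gives a more localized sampling law.

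### 2.3 Trimming a minority

Suppose that a CEM rule discards fewer than half of the observations. By Theorem 4(a), its selection set is an exact tolerance region:

$$\mathbb P\big(P(\mathbf A)>x\big)=\sum_{i=0}^k\binom ni x^i(1-x)^{n-i},\qquad 0<x<1.$$

Nothing has to be checked at any other sample size.

## 3 Proofs related to Section 1

By the isomorphism theorem for atomless measures, we may take $\mathfrak X=[0,1)$ with Lebesgue measure when convenient. Functions of finite sets are identified with symmetric functions of tuples.

### 3.1 Some useful identities

**Proof of Lemma 1.1:** Put $h(z,y):=\mathbf 1\{S(z\cup y)=y\}$ and $w(z):=\int h(z,y)\,dP^k(y)$. List the discarded points and the kept points, each in uniformly random order. Their joint density is $\binom nkh$. Given $\mathbf Z=z$, the kept points therefore have density $h(z,\cdot)/w(z)$. Let $f_z$ be its first marginal, with $f_z:=0$ if $w(z)=0$.

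For a CEM rule and almost every $z$ with $w(z)>0$, this conditional density equals $\prod_i f_z(y_i)$ almost everywhere. Hence (1) holds with $A(z):=\{f_z>0\}$. Conversely, under (1) the conditional law is $P(\,\cdot\mid A(z))^{\otimes k}$. $\square$

Write $p(z):=P(A(z))$. The proof shows that

$$\mathbf Z\text{ has density }\binom nk p(z)^k\text{ with respect to }P^m.\tag{5}$$

For any jointly measurable family $A$, summing over the possible bases gives

$$\mathbb EN(T_{m+j})=\binom{m+j}{j}\int p^j\,dP^m,\qquad j\ge0.\tag{6}$$

This is the counting identity behind the Beta laws of [5, 7]. For a CEM rule, (5) and (6) yield

$$\mathbb E\big[P(\mathbf A)^j\big]=\mathbb EN(T_{n+j})\prod_{i=1}^j\frac{k+i}{n+i},\qquad j\ge1.\tag{7}$$

**Lemma 3.1** *Let $A$ be a jointly measurable family such that $N(T_r)=1$ almost surely for all $r\ge n$. Then $p$ has law Beta$(1,m)$ under $P^m$. In particular $p>0$ almost everywhere. Moreover $N(T_r)=1$ almost surely for all $r\ge m$.*

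**Proof:** Let $\nu$ be the law of $p$, and let $\beta$ be the Beta$(1,m)$ law. The $j$-th moment of $\beta$ is $1/\binom{m+j}j$. By (6), the measures $x^k\nu(dx)$ and $x^k\beta(dx)$ have the same moments. So $\nu=\beta$ on $(0,1]$. Both are probability measures, hence $\nu=\beta$.

Now (6) gives $\mathbb EN(T_r)=1$ for every $r\ge m$. The hypothesis of the lemma also holds under any law that is absolutely continuous with respect to $P$. Therefore

$$\int(N-1)\,f^{\otimes r}\,dP^r=0$$

for all bounded $f\ge0$. Take $f=\sum_{i\le r}t_i\mathbf 1_{B_i}$ and extract the coefficient of $t_1\cdots t_r$. By symmetry, $N-1$ integrates to zero over every rectangle $B_1\times\dots\times B_r$. So $N=1$ almost everywhere. $\square$

### 3.2 A construction of CEM rules

We would like to scan a list of candidate sets, and keep the content of the first one that holds exactly $k$ points. The hole left in the sample would tell which candidate was used. Since the scan can fail, we need a fallback that is never confused with it. We arrange this by recording the choice in a residue modulo $k+1$.

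Split $[0,1)$ into $G:=[0,\frac12)$, $G_1:=[\frac12,\frac34)$ and $G_2:=[\frac34,1)$. Let $C_1,\dots,C_L$ be Borel subsets of $G$, called *candidates*, each of mass $\theta k/n$.

A finite set $g\subset G$ is a *code for $i$* if $g\cap C_i=\emptyset$ and every $l<i$ satisfies at least one of the following conditions:

- $|g\cap C_l|>k$;
- $C_l\cap C_i=\emptyset$ and $|g\cap C_l|\notin\{0,k\}$.

A set is *filled* if it equals $g\cup y$, where $g$ is a code for some $i$ and $y$ is a $k$-subset of $C_i$.

For both $g$ and $g\cup y$, the first candidate that holds $0$ or $k$ points is $C_i$. Hence a code determines $i$, a filled set determines $i$, $g$ and $y$, and no set is both a code and filled.

**Lemma 3.2** *Assume that $k\to\infty$ and $k/n\to0$. For any lists of candidates there are CEM rules such that*

$$\mathbb P(M_n=\theta)\ge\mathbb P(T_n\cap G\text{ is filled})-o(1).$$

**Proof:** For a finite set $T$, put $d_j(T):=|T\cap G_j|$. Let $\rho(T)\in\{0,\dots,k\}$ be the residue of $d_1(T)$ modulo $k+1$. For $|T|=n$, define $S(T)$ by three mutually exclusive cases.

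1. If $T\cap G$ is a code and $d_2(T)+\rho(T)>2k$, keep the $\rho(T)$ largest points of $T\cap G_1$ and the $k-\rho(T)$ largest points of $T\cap G_2$.
2. If $T\cap G=g\cup y$ is filled, $\rho(T)\ne0$ and $d_2(T)>k$, keep $y$.
3. Otherwise, keep the $k$ largest points of $T$.

To verify (1), fix an $m$-set $z$. Call it *special* if $z\cap G$ is a code and $d_2(z)>k$. We list the pairs $(z,y)$ of discarded and kept sets that each case produces.

Case 1 produces $(z,y)$ if and only if $z$ is special, $\rho(z)=0$, and

$$y\subset\bigcup_{j=1,2}\{x\in G_j:\ x\text{ exceeds every point of }z\cap G_j\}.\tag{8}$$

Necessity follows from $d_1(z)=d_1(T)-\rho(T)$ and $d_2(z)=d_2(T)+\rho(T)-k$. For sufficiency, note that $T=z\cup y$ then has $\rho(T)=|y\cap G_1|$ and $d_2(T)+\rho(T)=d_2(z)+k>2k$.

Case 2 produces $(z,y)$ if and only if $z$ is special, $\rho(z)\neq0$ and $y\subset C_i$, where $z\cap G$ is a code for $i$.

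Case 3 can produce $(z,y)$ only if $y\subset(\max z,1)$. Consider such a set $y$.

- If $d_2(z)=0$, then $d_2(z\cup y)\le k$, and Case 3 applies.
- If $d_2(z)\ge1$, then $y\subset G_2$. The case that applies to $z\cup y$ then depends on $z$ alone. When $z$ is special it is Case 1, because $d_2(z\cup y)>2k$.

So (1) holds. For special $z$, the set $A(z)$ is the right side of (8) or a candidate. For any other $z$, it is $(\max z,1)$ or empty.

In Case 2 we have $M_n=\theta$. Both $d_1(T_n)$ and $d_2(T_n)$ are binomial $(n,1/4)$, so $\mathbb P(d_2(T_n)\le k)\to0$. This binomial law is unimodal and its atoms are $O(n^{-1/2})$. Therefore $\mathbb P(\rho(T_n)=0)\le1/(k+1)+O(n^{-1/2})\to0$. $\square$

We shall estimate the probability of being filled with a Poisson process $\Pi$ of intensity $nP$. The traces of $\Pi$ and $T_n$ on a set of mass $\delta$ have the same law given their cardinality. The two cardinalities are within total variation distance $\delta$ of each other [2]. Hence, if all candidates lie in a set of mass $\delta$,

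$$\big|\mathbb P(T_n\cap G\text{ is filled})-\mathbb P(\Pi\cap G\text{ is filled})\big|\le\delta.\tag{9}$$

Let $q_0:=e^{-\theta k}$ and $q:=e^{-\theta k}(\theta k)^k/k!$ be the probabilities that a candidate holds $0$ and $k$ points of $\Pi$. By Stirling's formula, as $k\to\infty$,

$$q\sim\frac{e^{-kI(\theta)}}{\sqrt{2\pi k}},\qquad\frac{q_0}q\sim\sqrt{2\pi k}\,(e\theta)^{-k}.\tag{10}$$

### 3.3 Proof of Theorem 1

Let $1\le j\le k$. For any Borel set $B$, the set $\mathbf S\cap B$ has no more $j$-subsets than $T_n\cap B$. Taking expectations gives

$$\binom kj\,\mathbb E\big[\mathbf P_{\mathbf U}(B)^j\big]\le\binom njP(B)^j.$$

Let $f_{u,s}$ equal $\mathbf P_u(B)/P(B)$ on each dyadic interval $B$ of length $2^{-s}$. Summing over these intervals, we obtain

$$\mathbb E\int f_{\mathbf U,s}^j\,dP\le\binom nj\Big/\binom kj.\tag{11}$$

For fixed $u$, the sequence $(f_{u,s})_s$ is a $P$-martingale, so $\int f_{u,s}^2\,dP$ is nondecreasing. By (11) with $j=2$ and monotone convergence, the martingale is bounded in $L^2(P)$ for almost every $u$. Its limit $f_u$ is then a density of $\mathbf P_u$. By Fatou's lemma, (11) also holds for $f_{\mathbf U}$.

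Put $t:=n/(\theta k)$ and $j:=\lfloor(1-\theta)k\rfloor+1\le k$. Then

$$\mathbb E\big[\mathbf P_{\mathbf U}(f_{\mathbf U}\ge t)\big]\le t^{1-j}\,\mathbb E\int f_{\mathbf U}^j\,dP\le t\prod_{i=0}^{j-1}\frac{\theta}{1-i/k}.$$

The function $\psi(x):=\log(\theta/(1-x))$ is increasing and nonpositive on $[0,1-\theta]$. Hence

$$\sum_{i=0}^{j-1}\psi(i/k)\le k\int_0^{1-\theta}\psi(x)\,dx=-kI(\theta),$$

which proves (2).

Next, $\Delta_n=\int(f_{\mathbf U}-\theta t)_+\,dP\le1-\theta+\mathbf P_{\mathbf U}(f_{\mathbf U}\ge t)$. Let $\epsilon:=2\sqrt{(\log n)/k}$. If $\epsilon\le1/2$, take $\theta=1-\epsilon$ and use $I(\theta)\ge\epsilon^2/2$. This gives $\mathbb E\Delta_n\le\epsilon+2/(kn)\le2\epsilon$. If $\epsilon>1/2$, the same bound follows from $\Delta_n\le1$. $\square$

### 3.4 Proof of Theorem 2

**Part (a).** For a CEM rule the density is $\mathbf 1_{\mathbf A}/P(\mathbf A)$, so the left side of (2) equals $\mathbb P(M_n\le\theta)$. It tends to zero if $I(\theta)>\ell$. Also, by (5),

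$$\mathbb P(M_n\le\theta)\le\binom nk\Big(\frac{\theta k}n\Big)^k\le(e\theta)^k,$$

which tends to zero if $\theta<1/e$.

**Part (b).** Here $\ell>0$, so $k=O(\log n)$. Take as candidates $L:=\lfloor n/k^2\rfloor$ disjoint intervals. Their total mass is at most $1/k$. For disjoint candidates, a set is filled exactly when some candidate holds $0$ or $k$ points and the first such candidate holds $k$. Thus

$$\mathbb P(\Pi\cap G\text{ is filled})=\frac q{q+q_0}\big(1-(1-q-q_0)^L\big).$$

By (10), $q_0/q\to0$ because $\theta>1/e$. Also $\log(Lq)=\log n-kI(\theta)-O(\log k)\to\infty$ because $I(\theta)<\ell$. So this probability tends to $1$, and we conclude by (9) and Lemma 3.2. $\square$

### 3.5 Proof of Theorem 3

**Step 1: the moment bound.** Almost surely, every $n$-subset of $T:=T_{n+j}$ has exactly one basis. Let $W_1,\dots,W_N$ be the complements in $T$ of the bases of $T$. Each has $w:=k+j$ elements.

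Two of them share at most $j-1$ points. Otherwise, deleting $j$ shared points would leave an $n$-set with two bases. We now use the argument of the Johnson bound for codes [15]. By the Cauchy-Schwarz inequality,

$$\frac{(Nw)^2}{n+j}\le\sum_{x\in T}\Big(\sum_{a=1}^N\mathbf 1_{W_a}(x)\Big)^2\le Nw+N(N-1)(j-1).$$

Hence $N\big(w^2/(n+j)-(j-1)\big)\le k+1$. Since $w^2/(n+j)\ge k^2/n$ and $j-1\le k^2/(2n)$, we obtain $N\le4n/k$. Now (3) follows from (7).

**Step 2: proof of (4).** Theorem 1 gives $(1-M_n)_+=O_{\mathbb P}(\sqrt{(\log n)/k})$. For the other side, put

$$j:=\Big\lceil\min\Big(\sqrt{k\log n},\frac{k^2}{2n}\Big)\Big\rceil,\qquad\epsilon:=\frac jk+\frac{2\log n}j.$$

By (3) and Markov's inequality,

$$\mathbb P(M_n>e^\epsilon)\le\frac{4n}k\,e^{j^2/k-j\epsilon}=\frac4{kn}.$$

Finally $\epsilon=O\big(\sqrt{(\log n)/k}+n(\log n)/k^2\big)$, which tends to zero. This proves (a).

**Step 3: overlapping candidates.** Fix $\theta>1$. A *block* consists of $ks$ disjoint subintervals of $G$ of mass $\theta/n$, called cells, arranged in $k$ rows of $s$ cells. Draw $L$ independent candidates, independently of $\Pi$. Each is the union of $k$ cells, chosen independently and uniformly, one from each row. Define two events:

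- $H$: some candidate holds $0$ or $k$ points of $\Pi$.
- $F$: for some $i$, $|\Pi\cap C_i|=k$ and $|\Pi\cap(C_l\setminus C_i)|>k$ for all $l\ne i$.

Then $F\subset H$, and on $F$ the set $\Pi\cap G$ is filled.

For $l\ne i$, the number $O$ of cells shared by $C_l$ and $C_i$ is binomial $(k,1/s)$. Given the candidates, $|\Pi\cap(C_l\setminus C_i)|$ is Poisson with mean $\theta(k-O)$, and is independent of $|\Pi\cap C_i|$. Each atom of this law is at most $e^{\theta O}$ times the corresponding atom of the Poisson$(\theta k)$ law. The latter law gives $\{0,\dots,k\}$ a mass at most $q\sum_{a\ge0}\theta^{-a}$. Therefore

$$\mathbb P\big(|\Pi\cap C_i|=k,\ |\Pi\cap(C_l\setminus C_i)|\le k\big)\le Kq^2,\qquad K:=\frac\theta{\theta-1}\exp\Big(\frac{k(e^\theta-1)}s\Big).$$

At most one index $i$ can realize $F$. Union bounds now give

$$Lq(1-KLq)\le\mathbb P(F)\le\mathbb P(H)\le L(q+q_0).\tag{12}$$

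**Step 4: the case $k^2/n\to0$.** Take $s:=k$, so that $K$ is constant. Use $R:=\lfloor\sqrt n/k\rfloor$ disjoint blocks. Their total mass is at most $\theta k/\sqrt n\to0$. In each block, independently, draw $L:=\lceil1/(q\sqrt R)\rceil$ candidates, and concatenate the $R$ lists.

We have $Lq\to0$ and $RLq\to\infty$. By (10) and (12), $\mathbb P(F)\sim\mathbb P(H)\sim Lq$.

Suppose that $F$ occurs in the first block in which $H$ occurs. Then $\Pi\cap G$ is filled for the concatenated list, because the candidates of earlier blocks are disjoint from this block and hold neither $0$ nor $k$ points. This event has probability

$$\frac{\mathbb P(F)}{\mathbb P(H)}\big(1-(1-\mathbb P(H))^R\big)\to1.$$

For each $n$, fix a realization of the list for which the probability of being filled is at least its average. Then apply (9) and Lemma 3.2.

**Step 5: the case $k^2=O(n)$.** Use one block with $s:=\lfloor n/(2\theta k)\rfloor$, so that $K$ is bounded. With $L:=\lfloor1/(2Kq)\rfloor$, (12) gives $\mathbb P(F)\ge1/(4K)-o(1)$. Hence there are $\eta>0$ and deterministic lists for which $\Pi\cap G$ is filled with probability at least $2\eta$, for all large $n$.

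Choose $c$ so that $|\Pi\cap G|$ lies in $[n/2-c\sqrt n,\,n/2+c\sqrt n]$ with probability at least $1-\eta$. By the local limit theorem, the ratio of the binomial $(n,1/2)$ probabilities to the Poisson$(n/2)$ probabilities is bounded below on this interval by a positive constant. So $\liminf\mathbb P(T_n\cap G\text{ is filled})>0$, and Lemma 3.2 concludes the proof. $\square$

### 3.6 Proof of Theorem 4

We first prove (a) for families that depend only on finitely many comparisons. A Ramsey argument then reduces the general case to this one.

**Step 1: homogeneous families.** Let $\mathfrak C_r:=\{1,\dots,r\}\times(0,1)$, a union of $r$ *columns*. Consider an $m$-set $z\subset\mathfrak C_r$ and a point $x\notin z$. The *pattern* of $(z,x)$ records the number of points of $z$ in each column, the column of $x$, and the number of points of $z$ below $x$ in that column.

A family $A(z)\subset\mathfrak C_r\setminus z$ is *homogeneous* if the truth of $x\in A(z)$ depends only on the pattern. Then $A(z)$ is a union of *gaps* of $z$, that is, of connected components of $\mathfrak C_r\setminus z$. In particular it is open.

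**Lemma 3.3** *Let $n>2m$, and let $A$ be a homogeneous family on $\mathfrak C_r$ for which every $n$-set has exactly one basis. Then every finite set with at least $n$ points has exactly one basis, and no $A(z)$ is empty.*

**Proof:** We argue by induction on $r$. Two bases of a set $T$ with $|T|\ge n$ have at most $2m<n$ points in their union. They would both be bases of some $n$-subset of $T$. So $T$ has at most one basis.

Suppose that some set with more than $n$ points has no basis. Let $T$ be such a set of minimal size $t$. For $v\in T$, let $z_v$ be the basis of $T\setminus\{v\}$. Then $v\notin A(z_v)$, since otherwise $z_v$ would be a basis of $T$.

Because $\binom t2>tm$, there are points $v\ne w$ with $v\notin z_w$ and $w\notin z_v$. Put $z:=z_v$ and $z':=z_w$. These sets differ, since $w\in A(z)\setminus A(z')$. Both are bases of $T':=T\setminus\{v,w\}$. By the uniqueness just proved, $|T'|=n-1$.

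We claim that

$$A(z)\cap A(z')=\emptyset.\tag{13}$$

Otherwise this open set would contain a point outside $T'$. Adding it to $T'$ would give an $n$-set with two bases.

By (13), $T'=z\cup z'$. Since $|T'|\ge2m$, the sets $z$ and $z'$ are disjoint. Hence $z'\subset A(z)$ and $z\subset A(z')$.

Suppose that some column meets both $z$ and $z'$. It then contains consecutive points $a,b$ of $z\cup z'$ with $a\in z$ and $b\in z'$. The interval between them lies in the gap of $z$ containing $b$, and in the gap of $z'$ containing $a$. This contradicts (13). When $r=1$ there is no other case.

Otherwise, let $\mathfrak C'$ be the union of the columns that meet $z$. There are fewer than $r$ of them. Each is a gap of $z'$ containing a point of $A(z')$, so $\mathfrak C'\subset A(z')$. The restriction of the family to $\mathfrak C'$ satisfies the hypothesis of the lemma. By induction, $A(z)\cap\mathfrak C'\ne\emptyset$. This again contradicts (13).

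Thus every finite set with at least $n$ points has exactly one basis. Apply Lemma 3.1 with the uniform law on $\mathfrak C_r$. It shows that $A(z)\ne\emptyset$ for almost every $z$. Whether $A(z)$ is empty depends only on the column counts of $z$, and each vector of counts has positive probability. So no $A(z)$ is empty. $\square$

**Step 2: proof of (a).** The assumption $k>n/2$ means $n>2m$. Suppose that $\delta:=\mathbb P(N(T_r)\ne1)>0$ for some $r>n$. We enlarge this bad configuration by the argument of Erdős [10].

Take an i.i.d. array $(X_{c,i})$ with law $P$, where $1\le c\le r$ and $1\le i\le L$. A *transversal* contains one point from each column $c$. Applying Jensen's inequality in one column at a time gives

$$\mathbb P\big(N(T)\ne1\text{ for all }L^r\text{ transversals }T\big)\ge\delta^{L^r}>0.$$

Fix a realization in this event for which all points are distinct and every $n$-subset of the array has exactly one basis. Order each column by the index $i$, and define patterns as in Step 1.

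We use the product Ramsey theorem [14, Section 5.1]. Fix $t_1,\dots,t_r$, a number of colors and a target size, and let $L$ be large enough. The theorem states that, for any coloring of the sets having $t_c$ points in column $c$ for each $c$, there is a subarray with columns of the target size on which the coloring is constant.

Apply it successively to all vectors with $\sum_ct_c=m+1$, coloring a set $V$ by the ordered list of the indicators $\mathbf 1\{x\in A(V\setminus\{x\})\}$, $x\in V$. For large $L$, we obtain a subarray with $n$ points per column on which the truth of $x\in A(z)$ depends only on the pattern.

Every pattern occurs in this subarray, since $n\ge m+1$. We thus obtain a homogeneous family on $\mathfrak C_r$. A subset of $\mathfrak C_r$ and a subset of the subarray with the same column counts have the same number of bases. So every $n$-subset of $\mathfrak C_r$ has exactly one basis, while transversals do not. This contradicts Lemma 3.3.

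Hence $N(T_r)=1$ almost surely for all $r\ge n$. Lemma 3.1 extends this to all $r\ge m$. Together with (5), it shows that $P(\mathbf A)$ has a density proportional to $x^k(1-x)^{m-1}$. This proves (a).

**Step 3: proof of (b).** For sets $B\subset B'$, write $[B,B']:=\{V:B\subset V\subset B'\}$. Biró, Howard, Keller, Trotter and Young [3] proved that the nonempty subsets of an $r$-element set can be partitioned into such intervals, each with a top element of size at least $r/2$. Take $r=2m+1$ and pass to complements. The proper subsets of $\{1,\dots,2m+1\}$ are then partitioned into intervals $[B,B']$ with $|B|\le m$ and $|B'|\le2m$.

Cut $[0,1)$ into $2m+1$ intervals of equal length, called *types*. Let $\tau(T)$ be the set of types present in $T$. If $|T|=n\le2m$, then $\tau(T)$ is a proper subset, so it lies in a unique interval $[B,B']$ of the partition. Define the rule in two stages:

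1. Discard the smallest point of $T$ of each type in $B$.
2. Discard the $m-|B|$ smallest of the remaining points.

The discarded set $z$ satisfies $B\subset\tau(z)\subset\tau(T)\subset B'$, so it determines the same interval as $T$.

Now let $z$ be any $m$-set, with $\tau(z)\in[B,B']$. Let $z^0$ consist of its smallest points of each type in $B$. Define $A(z)$ as the set of points $x$ such that:

- the type of $x$ belongs to $B'$;
- $x$ exceeds every point of $z\setminus z^0$;
- $x$ exceeds the point of $z^0$ of its own type, if there is one.

If $S(z\cup y)=y$, then the first stage removed $z^0$ and the second removed $z\setminus z^0$. Hence $y\subset A(z)$. Conversely, if $y\subset A(z)$, then $\tau(z\cup y)\in[B,B']$, and the two stages remove exactly $z^0$ and $z\setminus z^0$. So (1) holds, and $S$ is a CEM rule.

Every set $z\cup A(z)$ misses a whole type. Therefore $P(\mathbf A)\le2m/(2m+1)$, and a set in which all $2m+1$ types appear has no basis. $\square$

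## 4 Proofs related to Section 2

**Proof of Proposition 2.1:** Write $\mathbf P_{\mathbf Z}=P(\,\cdot\mid\mathbf A)$, so that $(n/k)P(f\mathbf 1_{\mathbf A})=M_n\mathbf P_{\mathbf Z}(f)$. The assumptions on $\mathcal F$ give $\sup_{f\in\mathcal F}|\mathbf P_{\mathbf Z}(f)|=1$. By the triangle inequality,

$$\big|D_n-|M_n-1|\big|\le\sup_{f\in\mathcal F}\big|\mathbb P_n^{(n)}(f)-\mathbf P_{\mathbf Z}(f)\big|.$$

Given $\mathbf Z$, the right side is the uniform deviation of an ordinary empirical measure of size $k$. By [19, Theorem 2.14.1], its conditional expectation is at most $Ck^{-1/2}$, where $C$ depends only on the uniform entropy integral of $\mathcal F$. The remaining assertions follow from Theorem 3. $\square$
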